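# When can the central class be estimated? A characterization for link-free nonlinear sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear sufficient dimension reduction restricts the form of the reduction and leaves unspecified the link between the reduction and the response. We determine when this is enough for estimation. The estimator must be exhaustive for every regression, and also unbiased whenever the central σ-field belongs to a given family. Under a mild condition on the design, such an estimator exists if and only if the family has a weak form of σ-compactness. Assuming completeness does not change the answer. A single estimator works for all piecewise analytic reductions, including neural networks, and for all full-rank reductions with a Hölder continuous derivative. If the derivative is only continuous, no consistent estimator exists. For reductions in a reproducing kernel Hilbert space with a regularly decaying spectral density, estimation is possible exactly when the logarithmic integral of that density diverges. It is thus possible for the Gaussian kernel and impossible for every Matérn kernel. For Gaussian functional predictors it is possible for linear indices and impossible for quadratic ones.

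## 1. Introduction

This paper identifies the nonlinear reductions of a predictor that can be recovered from data when nothing is assumed about how the response depends on them. We give a necessary and sufficient condition, construct an estimator that works whenever the condition holds, and check the condition for the families of reductions in common use.

Let $X$ be a predictor and $Y$ a response. Lee, Li and Chiaromonte (2013) call a sub σ-field $\mathcal G$ of $\sigma(X)$ sufficient if
$$
Y\perp\!\!\!\perp X\mid \mathcal G. \tag{1}
$$
The smallest such σ-field is the *central σ-field* $\mathcal G_{Y|X}$, and its square-integrable functions form the *central class* $\mathfrak S_{Y|X}$. Since Li (1991), a main attraction of sufficient dimension reduction has been that the *link*, the conditional law of $Y$ given the reduction, need not be modeled. One assumes only that the reduction is linear, or lies in a reproducing kernel Hilbert space (RKHS), or is computed by a network. Each of these assumptions has the form
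$$
\mathcal G_{Y|X}\in\mathsf K \tag{2}
$$
for a family $\mathsf K$ of σ-fields. We ask for which $\mathsf K$ assumption (2) allows the central class to be estimated.

Lee, Li and Chiaromonte showed at the population level that generalized sliced inverse regression (GSIR) recovers the central class when that class is complete. Li and Song (2017) and Choi, Tang and Li (2026) obtained rates for the GSIR eigenfunctions. Their conditions on the regression operator are smoothness assumptions on the link. Chen et al. (2024) proved unbiasedness of a network estimator. Tang and Li (2024) and Xu, Yu and Huang (2025) obtained exhaustive methods, whose accuracy is measured through fitted conditional means or distributions. Such criteria allow the fitted σ-field to be too large. So does convergence of the predictors: $(X_1,X_2/n)$ converges to $(X_1,0)$ while generating $\sigma(X_1,X_2)$. To our knowledge, it has not been known whether (2) alone suffices, even for the Gaussian kernel.

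In Section 2 we formulate the problem, and in Section 3 we introduce a measure of noncompactness for families of σ-fields, called the *defect*. Sections 4 and 5 prove the main result: *$\mathsf K$ is estimable if and only if, for every $\epsilon>0$, it is a countable union of families of defect at most $\epsilon$.* The condition remains necessary if consistency is required only for complete regressions with a known design.

In Section 6 we show that, for reductions of full rank, the boundary lies between $C^1$ and $C^{1,\alpha}$. In Section 7 we remove the rank condition, and the boundary moves to quasi-analyticity. For a kernel on $\mathbb R^p$ with a regularly decaying spectral density $s$, the criterion becomes
$$
\int_{|\omega|>1}\frac{\log s(\omega)}{|\omega|^{p+1}}\,d\omega=-\infty. \tag{3}
$$
Section 8 treats functional predictors, and Section 9 discusses limitations.

Topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994); see also Boeken et al. (2026). We borrow their use of countably many closed hypotheses. Those criteria concern sets of distributions, whereas ours involves neither the response nor the link. In form it resembles the characterization of nonuniform learnability by countable unions of VC classes [Benedek and Itai (1994)].

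## 2. Consistent estimation of the central class

Let $\Omega_X$ and $\Omega_Y$ be Polish spaces and $\lambda$ a reference probability measure on $\Omega_X$. A *regression* is a law $P$ of $(X,Y)$ with $P_X=\rho\lambda$, and the density $\rho$ is its *design*. Let $\mathsf G$ be the set of sub σ-fields of the Borel sets of $\Omega_X$, identified modulo $\lambda$-null sets. We write $\Pi^\rho_{\mathcal G}$ for conditional expectation given $\mathcal G$ in $L_2(\rho\lambda)$, and $\|\cdot\|_\rho$ for the norm of that space. The index $\rho$ is omitted when $\rho=1$. Our $L_2$ spaces are not centered.

Let $F_1,F_2,\ldots$ and $S_1=\Omega_Y,S_2,\ldots$ enumerate countable fields that generate the Borel sets of $\Omega_X$ and $\Omega_Y$. Put
$$
f_j=1_{F_j},\qquad m_l(x)=P(Y\in S_l\mid X=x).
$$
By the monotone class theorem, (1) holds exactly when every $m_l$ has a $\mathcal G$-measurable version. Hence $\mathcal G_{Y|X}=\sigma(m_1,m_2,\ldots)$. This identity and (2) are understood modulo $P_X$-null sets. A regression is *complete* if $u\in\mathfrak S_{Y|X}$ and $E[u(X)\mid Y]=0$ imply $u=0$.

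The next definition gives asymptotic versions of the two requirements of Lee, Li and Chiaromonte (2013).

**Definition 1.** A sequence $\mathcal G_n$ is *exhaustive* at $P$ if $\|u-\Pi^\rho_{\mathcal G_n}u\|_\rho\to0$ for all $u\in\mathfrak S_{Y|X}$. It is *unbiased* if $\|\Pi^\rho_{\mathcal G_n}u\|_\rho\to0$ for all $u\perp\mathfrak S_{Y|X}$. It is *consistent* if it is both.

As in linear dimension reduction, consistency means convergence of projections. It is equivalent to $d_\rho(\mathcal G_n,\mathcal G_{Y|X})\to0$, where
$$
d_\rho^2(\mathcal G,\mathcal G')=\sum_j2^{-j}\|\Pi^\rho_{\mathcal G}f_j-\Pi^\rho_{\mathcal G'}f_j\|_\rho^2 .
$$
The metric space $(\mathsf G,d)$ is separable, and its topology is the usual strong convergence of σ-fields. An *estimator* $\hat{\mathcal G}_n$ is a Borel function, with values in $\mathsf G$, of $n$ independent observations and possibly of auxiliary random numbers.

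**Definition 2.** A family $\mathsf K\subseteq\mathsf G$ is *estimable* if, for every $\Omega_Y$ and every σ-compact set of densities $\mathcal D\subset L_1(\lambda)$, there is an estimator with the following properties at every regression with design in $\mathcal D$:

1. it is almost surely exhaustive;
2. it is almost surely consistent if $\mathcal G_{Y|X}\in\mathsf K$.

The first property says that no information about $Y$ is lost even if (2) is false. The trivial estimator $\sigma(X)$ has it.

The condition on the design is mild. On $\mathbb R^p$, with $\lambda$ the standard normal law, one set $\mathcal D$ accommodates all Lebesgue densities $q$ such that
$$
\int|q(x+t)-q(x)|\,dx\le C|t|^\alpha\ \text{ for all }t,\qquad \int|x|^\alpha q(x)\,dx\le C
$$
for some unknown $C,\alpha>0$. This follows from the Kolmogorov–Riesz theorem. Such densities may be discontinuous or unbounded, and their support is unknown.

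We measure how much $\mathcal G$ discards by its *residual*
$$
R_\rho(\mathcal G)=\sum_j2^{-j}\|f_j-\Pi^\rho_{\mathcal G}f_j\|_\rho^2 .
$$

**Lemma 1.**

1. *$R_\rho(\mathcal G)$ is nonincreasing and $d$-continuous in $\mathcal G$, and $|R_\rho(\mathcal G)-R_{\rho'}(\mathcal G)|\le\|\rho-\rho'\|_{L_1(\lambda)}$.*
2. *If $\mathcal G_n$ is exhaustive at $P$, then*
$$
d_\rho^2(\mathcal G_n,\mathcal G_{Y|X})=R_\rho(\mathcal G_{Y|X})-R_\rho(\mathcal G_n)+o(1).
$$
*If exhaustiveness holds in probability, the same is true with $o_P(1)$.*

*Proof.* The $j$th squared norm in $R_\rho(\mathcal G)$ is the minimum of $\int(f_j-u)^2\rho\,d\lambda$ over $\mathcal G$-measurable $u$ with values in $[0,1]$. This gives monotonicity and the Lipschitz bound. If $d(\mathcal G_n,\mathcal G)\to0$, then $\Pi_{\mathcal G_n}\to\Pi_{\mathcal G}$ strongly on $L_1(\lambda)$. Since $\Pi^\rho_{\mathcal G}f=\Pi_{\mathcal G}(f\rho)/\Pi_{\mathcal G}\rho$, with denominator positive $P_X$-almost surely, continuity follows by bounded convergence.

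For part 2, let $\Pi_n$ and $\Pi$ be the projections for $\mathcal G_n$ and $\mathcal G_{Y|X}$. Since $\Pi_n\Pi f\to\Pi f$,
$$
\|\Pi_nf-\Pi f\|_\rho^2=\|\Pi_nf\|_\rho^2-2\langle f,\Pi_n\Pi f\rangle_\rho+\|\Pi f\|_\rho^2=\|\Pi_nf\|_\rho^2-\|\Pi f\|_\rho^2+o(1).
$$
Take $f=f_j$ and sum with weights $2^{-j}$. ∎

An exhaustive sequence is therefore consistent as soon as a single number converges. Björklund, Hartman and Oppelmayer (2020) prove a related criterion with an entropy in place of $R_\rho$.

## 3. Upper limits and the defect of a family

The space $\mathsf G$ is in general not compact, because a weak limit of conditional expectations need not be a conditional expectation [Kudō (1974), Artstein (2001)].

**Definition 3.** A sequence $\mathcal G_k$ is *stable* if $\Pi_{\mathcal G_k}$ converges to an operator $A$ in the weak operator topology of $L_2(\lambda)$. Its *upper limit* $\mathcal G^+$ is the σ-field generated by the range of $A$.

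Every sequence has a stable subsequence. The operator $A$ is self-adjoint, and $0\le Af\le1$ when $0\le f\le1$. If $\mathcal G_k\to\mathcal G$, then $\mathcal G^+=\mathcal G$. The notion of an upper limit is due to Kudō (1974). We use only the following properties.

**Lemma 2.** *Let $\mathcal G_k$ be stable.*

1. *If $u_k$ is $\mathcal G_k$-measurable and $u_k\to u$ weakly in $L_2(\lambda)$, then $u\in\overline{\operatorname{ran}}\,A$. In particular, $u$ is $\mathcal G^+$-measurable.*
2. *$\lim_kd^2(\mathcal G_k,\mathcal G^+)=\lim_kR(\mathcal G_k)-R(\mathcal G^+)$, and both limits exist.*

*Proof.* Write $\Pi_k$ and $\Pi_+$ for the projections. We have $\|\Pi_kf\|^2\to\langle Af,f\rangle$. If $Af=0$, it follows that $\langle f,u_k\rangle=\langle\Pi_kf,u_k\rangle\to0$. Thus $u\perp\ker A$, which proves part 1.

Since $\Pi_+A=A$, both $\|\Pi_kf-\Pi_+f\|^2$ and $\|f-\Pi_kf\|^2-\|f-\Pi_+f\|^2$ converge to $\|\Pi_+f\|^2-\langle Af,f\rangle$. This proves part 2. ∎

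**Definition 4.** The *defect* of $\mathsf C\subseteq\mathsf G$ is the supremum of $\lim_kd(\mathcal G_k,\mathcal G^+)$ over stable sequences in $\mathsf C$. A family is *almost σ-compact* if, for every $\epsilon>0$, it is a countable union of families of defect at most $\epsilon$.

A family has defect zero exactly when it is relatively compact. The following sufficient condition will be used repeatedly.

**Proposition 1.** *Let $\mathsf L_1,\mathsf L_2,\ldots$ be relatively compact. Suppose that for every $\mathcal G\in\mathsf K$ and $\epsilon>0$ there is $\mathcal L\in\bigcup_i\mathsf L_i$ with $\mathcal L\supseteq\mathcal G$ and $R(\mathcal G)-R(\mathcal L)\le\epsilon^2$. Then $\mathsf K$ is almost σ-compact.*

*Proof.* Fix $\epsilon$, and let $\mathsf C_i$ consist of those $\mathcal G\in\mathsf K$ for which $\mathcal L$ can be taken in $\mathsf L_i$. For a stable sequence $\mathcal G_k$ in $\mathsf C_i$, the corresponding $\mathcal L_k$ converge along a subsequence to some $\mathcal L$. Lemma 2(1), applied to this subsequence and $u_k=\Pi_{\mathcal G_k}f$, gives $\mathcal G^+\subseteq\mathcal L$. Hence
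$$
\lim_k R(\mathcal G_k)-R(\mathcal G^+)\le\lim_k R(\mathcal G_k)-R(\mathcal L)\le\epsilon^2 .
$$
By Lemma 2(2), $\mathsf C_i$ has defect at most $\epsilon$. ∎

## 4. An exhaustive and unbiased estimator

The estimator slices the fitted conditional probabilities. Too few slices lose information, and too many turn estimation error into spurious predictors. Because the link is arbitrary, there is no rate for that error on which to base the choice. We instead use tests of sufficiency to find how much can be discarded, and slice as finely as this amount permits.

Let $\mathsf K$ be nonempty and almost σ-compact. For each $\epsilon\in\{1,1/2,1/3,\ldots\}$, cover it by countably many nonempty subfamilies whose defect and diameter are at most $\epsilon$. The bound on the diameter can be arranged because $\mathsf G$ is separable. Write $\mathcal D$ as a countable union of compact sets. List all pairs of one of these subfamilies and one of these compact sets as $(\mathsf C_i,\mathcal D_i)$, $i\ge1$.

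Let $\mathcal P_i$ be the set of regressions with design in $\mathcal D_i$ for which some member of $\mathsf C_i$ is sufficient. Define
$$
b_i(\rho)=\inf\{R_\rho(\mathcal G^+):\mathcal G^+\text{ is the upper limit of a stable sequence in }\mathsf C_i\},
$$
$$
D(P,P')=\sum_{j,l}2^{-j-l}\,|P(F_j\times S_l)-P'(F_j\times S_l)|.
$$
By Lemma 1, $b_i$ is Lipschitz in $\rho$. Let $P_n$ be the empirical law, let $U_1,U_2,\ldots$ be auxiliary independent uniform variables on $(0,1)$, and let $l_1,l_2,\ldots$ contain every positive integer infinitely often. The estimator is computed as follows.

1. Form the histogram estimates $\hat\rho$ and $\hat m_l$ on the atoms of $\mathcal A_n=\sigma(F_j:j\le\frac12\log_2n)$, with $0/0=0$.
2. Let $\hat{\mathcal G}_{n,k}$ be generated by the sets $\{\hat m_{l_i}>U_i\}$, $i\le k$.
3. Retain the index $i$ if $\inf_{P'\in\mathcal P_i}D(P_n,P')\le n^{-1/3}$.
4. Let $\hat k$ be the largest $k\le n$ such that
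$$
R_{\hat\rho}(\hat{\mathcal G}_{n,k})\ge b_i(\hat\rho)-1/k\quad\text{for every retained }i\le k. \tag{4}
$$
Output $\hat{\mathcal G}_n=\hat{\mathcal G}_{n,\hat k}$.

Condition (4) always holds for $k=1$. The two infima define Lipschitz functions, so the estimator is measurable without any measurability assumption on $\mathsf K$.

**Theorem 1.** *At every regression with design in $\mathcal D$, with probability one, $\hat{\mathcal G}_n$ is exhaustive and*
$$
\liminf_nR_\rho(\hat{\mathcal G}_n)\ge R_\rho(\mathcal G)\quad\text{for every sufficient }\mathcal G\in\mathsf K. \tag{5}
$$
*In particular, it is almost surely consistent if $\mathcal G_{Y|X}\in\mathsf K$.*

*Proof.* *Step 1: the preliminary estimates.* Let $\Delta_l=\sum_C|(P_n-P)(C\times S_l)|$, where $C$ runs over the at most $\sqrt n$ atoms of $\mathcal A_n$. Then $E\Delta_l\le n^{-1/4}$ and $ED(P_n,P)\le n^{-1/2}$. Changing one observation changes either quantity by at most $2/n$. By McDiarmid's inequality and the Borel–Cantelli lemma, almost surely $\Delta_l\to0$ for all $l$, and $D(P_n,P)\le n^{-1/3}$ for all large $n$. Moreover,
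$$
\|\hat\rho-\Pi_{\mathcal A_n}\rho\|_{L_1(\lambda)}\le\Delta_1,\qquad\|\hat m_l-\Pi^\rho_{\mathcal A_n}m_l\|_{L_1(P_X)}\le\Delta_l+\Delta_1 .
$$
Martingale convergence gives $\hat\rho\to\rho$ and $\hat m_l\to m_l$ in these norms.

Almost surely, $P_X(m_{l_i}=U_i)=0$ for all $i$, and $\{U_i:l_i=l\}$ is dense in $(0,1)$ for all $l$. We work on the event where all these statements hold.

The σ-fields $\mathcal B_k=\sigma(\{m_{l_i}>U_i\}:i\le k)$ increase to $\mathcal G_{Y|X}$. For fixed $k$, the finitely many generators of $\hat{\mathcal G}_{n,k}$ converge in $P_X$-measure to those of $\mathcal B_k$. Therefore
$$
d_\rho(\hat{\mathcal G}_{n,k},\mathcal B_k)\to0,\qquad R_{\hat\rho}(\hat{\mathcal G}_{n,k})\to R_\rho(\mathcal B_k)\ge R_\rho(\mathcal G_{Y|X}). \tag{6}
$$

*Step 2: the tests.* Call $i$ *valid* if $P$ is in the $D$-closure of $\mathcal P_i$. Each valid index is eventually retained, and each other index is eventually rejected. We claim that
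$$
b_i(\rho)\le R_\rho(\mathcal G_{Y|X})\quad\text{for every valid }i. \tag{7}
$$
Take $P^t\in\mathcal P_i$ with $D(P^t,P)\to0$. Let $\rho^t$ be the design of $P^t$, and let $\mathcal G_t\in\mathsf C_i$ be sufficient for it. Choose $\mathcal G_t$-measurable versions $m^t_l$ of its conditional probabilities, with values in $[0,1]$ and $m_1^t=1$. Along a subsequence, $\mathcal G_t$ is stable, $\rho^t\to\rho'$ in $L_1(\lambda)$, and $m^t_l\to m'_l$ weakly for every $l$. Then
$$
P(F_j\times S_l)=\lim_t\int_{F_j}m^t_l\rho^t\,d\lambda=\int_{F_j}m'_l\rho'\,d\lambda .
$$
Taking $l=1$ gives $\rho'=\rho$, so each $m'_l$ is a version of $m_l$. By Lemma 2(1) these versions are $\mathcal G^+$-measurable. Thus $\mathcal G^+$ is sufficient for $P$, which proves (7).

*Step 3: exhaustiveness.* By (6) and (7), each fixed $k$ satisfies (4) for all large $n$. Hence $\hat k\to\infty$. Since $\hat{\mathcal G}_{n,k}$ increases with $k$, for every $u\in\mathfrak S_{Y|X}$ and every $k$,
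$$
\limsup_n\|u-\Pi^\rho_{\hat{\mathcal G}_n}u\|_\rho\le\|u-\Pi^\rho_{\mathcal B_k}u\|_\rho .
$$
The right side tends to zero as $k\to\infty$.

*Step 4: the residual.* Let $\mathcal G\in\mathsf K$ be sufficient. Given $\epsilon>0$, choose $i$ such that $\mathcal G\in\mathsf C_i$, $\rho\in\mathcal D_i$, and $\mathsf C_i$ has defect and diameter at most $\epsilon$. Then $P\in\mathcal P_i$, so eventually $i$ is retained and $i\le\hat k$. Every upper limit from $\mathsf C_i$ lies within $2\epsilon$ of $\mathcal G$. By (4),
$$
\liminf_nR_\rho(\hat{\mathcal G}_n)\ge b_i(\rho)\ge\inf\{R_\rho(\mathcal G'):d(\mathcal G',\mathcal G)\le2\epsilon\}.
$$
Letting $\epsilon\to0$ gives (5). If $\mathcal G=\mathcal G_{Y|X}$, consistency follows from Lemma 1(2). ∎

Inequality (5) remains informative when (2) fails: the estimator discards at least as much as any sufficient member of $\mathsf K$.

## 5. Characterization of estimable families

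For the converse we attach one regression to each limit operator. Let $A$ be the limit of a stable sequence; constant sequences give $A=\Pi_{\mathcal G}$. Let $P_A$ be the regression with $X\sim\lambda$, $Y\in\{0,1,2,\ldots\}$ and
$$
P_A(Y=j\mid X)=2^{-j}(Af_j)(X),\qquad j\ge1 .
$$
Its central σ-field is $\sigma(Af_j:j\ge1)=\mathcal G^+$. If $E[u(X)\mid Y]=0$, then $u\perp Af_j$ for all $j$. Hence $P_A$ is complete whenever $\overline{\operatorname{ran}}\,A=L_2(\mathcal G^+)$. In particular, it is complete when $A=\Pi_{\mathcal G}$.

**Lemma 3.** *Suppose that $\hat{\mathcal G}_n$ is consistent in probability at $P_{\Pi_{\mathcal G}}$ for every $\mathcal G\in\mathsf K$, and let $\epsilon>0$. Then $\mathsf K$ is a countable union of families with the following property. If a stable sequence in one of them has limit operator $A$, and $\hat{\mathcal G}_n$ is exhaustive in probability at $P_A$, then $\lim_kd(\mathcal G_k,\mathcal G^+)\le\epsilon$.*

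*Proof.* Let $e_n(A)$ be the expectation of $R(\hat{\mathcal G}_n)$ under $P_A$. After integrating out the auxiliary randomness,
$$
e_n(A)=\sum_{y_1,\ldots,y_n}\int\phi_n(x_1,y_1,\ldots,x_n,y_n)\prod_{i=1}^nP_A(Y=y_i\mid X=x_i)\,d\lambda^n
$$
for a measurable $\phi_n$ with values in $[0,1]$. Tensor products of weakly convergent sequences converge weakly, and the terms of the sum are bounded by $\prod_i2^{-y_i}$. Hence $e_n(\Pi_{\mathcal G_k})\to e_n(A)$ along every stable sequence.

For rational $a$ and integer $N$, put
$$
\mathsf C_{a,N}=\{\mathcal G\in\mathsf K:R(\mathcal G)\le a+\epsilon^2,\ \ e_n(\Pi_{\mathcal G})\ge a\text{ for all }n\ge N\}.
$$
These families cover $\mathsf K$, because $e_n(\Pi_{\mathcal G})\to R(\mathcal G)$. For a stable sequence in $\mathsf C_{a,N}$ we have $e_n(A)\ge a$ for all $n\ge N$. If the estimator is exhaustive at $P_A$, Lemma 1(2) gives $R(\mathcal G^+)\ge\limsup_ne_n(A)\ge a$. Now apply Lemma 2(2). ∎

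**Theorem 2.** *For any $\mathsf K\subseteq\mathsf G$, the following are equivalent:*

1. *$\mathsf K$ is estimable.*
2. *For the known design $X\sim\lambda$ and integer-valued $Y$, some estimator is exhaustive in probability at every regression, and consistent in probability at every complete regression with $\mathcal G_{Y|X}\in\mathsf K$.*
3. *$\mathsf K$ is almost σ-compact.*

*Proof.* Clearly 1 implies 2. Lemma 3 shows that 2 implies 3, and Theorem 1 that 3 implies 1. ∎

Completeness makes GSIR exhaustive at the population level, but it does not enlarge the collection of estimable families. Note also that estimability does not involve the sets $F_j$, so in applications we may choose $F_1$ freely.

## 6. Smooth sufficient predictors

### 6.1. Hölder continuous derivatives

Let $\Omega_X=\mathbb R^p$, and let $\lambda$ have a Lebesgue density. A *submersion* into $\mathbb R^r$ is a $C^1$ map whose derivative has rank $r$ everywhere. We allow $r=0$.

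**Definition 5.** A σ-field is *piecewise smooth* if it is generated by a statistic
$$
T(x)=(i,h_i(x)),\qquad x\in W_i, \tag{8}
$$
where $W_1,W_2,\ldots$ are disjoint open sets of total measure one, and each $h_i:W_i\to\mathbb R^{r_i}$ is a submersion with locally Hölder continuous derivative.

An example is $\sigma(h)$, where $h:\mathbb R^p\to\mathbb R^r$ is twice continuously differentiable and has rank $r$ almost everywhere. The next lemma rests on convergence in variation of induced measures, for which see Alexandrova, Bogachev and Pilipenko (1999). We prove the case needed.

**Lemma 4.** *Let $T_k$ and $T$ have the form (8), with the same $W_i$ and $r_i$, and with $C^1$ submersions $h_i^k$ and $h_i$. If $h_i^k\to h_i$ locally uniformly together with first derivatives, then $\sigma(T_k)\to\sigma(T)$.*

*Proof.* We first show that, for every Lebesgue integrable $q$ on $\bigcup_iW_i$,
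$$
\sup_{|\phi|\le1}\Big|\int[\phi(T_k)-\phi(T)]\,q\,dx\Big|\to0 . \tag{9}
$$
By linearity, approximation and a partition of unity, we may take $q$ nonnegative, continuous and supported in a small ball $B$ with closure in some $W_i$. Append $p-r_i$ suitable coordinates to $h_i$ and $h_i^k$, obtaining maps $H$ and $H_k$. By the inverse function theorem, $H$ and, for large $k$, $H_k$ are diffeomorphisms on $B$, and $H_k^{-1}\to H^{-1}$ pointwise on $H(B)$. The image densities $(q/|\det DH_k|)\circ H_k^{-1}$ thus converge on $H(B)$ to the image density under $H$. They have the same total mass, so they converge in $L_1$ by Scheffé's lemma. This proves (9).

If $u$ is bounded and orthogonal to $L_2(\sigma(T))$, write $\Pi_{\sigma(T_k)}u=\phi_k(T_k)$ with $|\phi_k|\le\|u\|_\infty$. By (9),
$$
\|\Pi_{\sigma(T_k)}u\|^2=\langle u,\phi_k(T_k)\rangle=\langle u,\phi_k(T)\rangle+o(1)\to0 .
$$
If $u=\phi(T)$ with $\phi$ bounded, expanding the square and using (9) gives $\|\phi(T_k)-u\|\to0$, so $\Pi_{\sigma(T_k)}u\to u$. Every bounded function is a sum of functions of these two types. ∎

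**Theorem 3.** *The family of all piecewise smooth σ-fields is estimable.*

*Proof.* Let $\mathcal G=\sigma(T)$ be as in (8), and let $\epsilon>0$. Choose $N$ and finite unions $V_i$ of open dyadic cubes, with $\overline{V_i}\subset W_i$ for $1\le i\le N$, such that $V_0=\mathbb R^p\setminus\bigcup_{i=1}^N\overline{V_i}$ has measure at most $\epsilon^2$. Let $T'=T$ on $V_1\cup\cdots\cup V_N$ and $T'(x)=(0,x)$ on $V_0$.

Then $\mathcal L=\sigma(T')$ contains $\mathcal G$. Outside $V_0$, each $\Pi_{\mathcal L}f_j$ agrees with a $\mathcal G$-measurable function with values in $[0,1]$. Hence $R(\mathcal G)-R(\mathcal L)\le\epsilon^2$.

For some positive integer $c$, the following bounds hold on all the chosen cubes:
$$
|h_i|\le c,\qquad|Dh_i|\le c,\qquad|Dh_i(x)-Dh_i(x')|\le c|x-x'|^{1/c},\qquad Dh_iDh_i^{\mathsf T}\succeq c^{-1}I .
$$
Fix $N$, the cubes, the ranks and $c$. By the Arzelà–Ascoli theorem and Lemma 4, the σ-fields $\mathcal L$ with these data form a relatively compact family. There are countably many choices of data, so Proposition 1 and Theorem 2 apply. ∎

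The estimator is not given the pieces, the ranks or the Hölder exponents.

### 6.2. Continuous derivatives

The Hölder condition cannot be replaced by continuity, even if nothing is required of the estimator outside the model.

**Theorem 4.** *Let $X$ be uniform on $[0,1]^2$ and $Y$ integer-valued. No estimator is consistent in probability at all complete regressions whose central σ-field is either $\sigma(X)$, or $\sigma(h)$ for a real $C^1$ function $h$ with $\partial_1h>0$.*

*Proof.* Let $\lambda$ be the uniform law and $F_1=\{x_2<1/2\}$. Let $\mathcal U$ be the open ball in $C^1([0,1]^2)$ on which $h-x_1$ and its partial derivatives have supremum norms less than $1/4$. For $h\in\mathcal U$, the density of $(h(X),X_2)$ is at least $4/5$ on $(1/4,3/4)\times(0,1)$. Hence $\|f_1-\Pi_{\sigma(h)}f_1\|^2\ge1/10$, and
$$
d^2(\sigma(h),\sigma(X))\ge1/20 . \tag{10}
$$

Suppose a consistent estimator exists. Apply Lemma 3 to $\{\sigma(h):h\in\mathcal U\}$ with $\epsilon=1/5$. By Baire's theorem, one of the resulting families, say $\mathsf C$, contains $\sigma(h)$ for a dense set of $h$ in an open ball $\mathcal U'\subseteq\mathcal U$. Let $h_0$ be the center of this ball.

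Take a $C^1$ function $\beta$ of period one with $\beta(t)=t^2/2$ for $|t|\le1/4$, and set
$$
h_k=h_0+k^{-1}\delta x_2\,\beta(kh_0).
$$
Fix $\delta\in(0,1)$ so small that $\delta\|\beta\|_\infty<1/8$ and $h_k\in\mathcal U'$ for all $k\geq1$. By Lemma 4 there are $\mathcal G_k\in\mathsf C$ with $d(\mathcal G_k,\sigma(h_k))\to0$. Along a subsequence, $\mathcal G_k$ and $\sigma(h_k)$ are stable with the same limit operator $A$.

Let $\psi$ and $\Phi$ be continuous, with $\Phi$ of period one and supported in $[-1/8,1/8]+\mathbb Z$. Since $h_0(X)$ has a density, the Riemann–Lebesgue lemma and trigonometric approximation show that $\psi(h_k)\Phi(kh_k)$ converges weakly to
$$
\psi(h_0)\int_{-1/2}^{1/2}\Phi(t+\delta x_2\beta(t))\,dt=\psi(h_0)\int_{-1/8}^{1/8}\frac{\Phi(y)}{\sqrt{1+2\delta x_2y}}\,dy .
$$
For the equality, note that only $|t|<1/4$ contributes, and substitute $y=t+\delta x_2t^2/2$.

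By Lemma 2(1), these limits lie in $\overline{\operatorname{ran}}\,A$. As $\Phi$ is arbitrary, so does $\psi(h_0)(1+2\delta x_2y)^{-1/2}$ for each $|y|<1/8$. Differentiating at $y=0$, so does $\psi(h_0)x_2^j$ for every $j\ge0$. The map $(h_0,x_2)$ is injective, so the Stone–Weierstrass theorem gives $\overline{\operatorname{ran}}\,A=L_2(\lambda)$.

Thus $P_A$ is complete with central σ-field $\sigma(X)$, and the estimator is consistent at $P_A$. Lemma 3 gives $\lim_kd^2(\mathcal G_k,\sigma(X))\le1/25$, contradicting (10). ∎

## 7. Beyond full rank: Networks and kernels

Functions from a network or an RKHS need not have full rank. They may be functionally dependent on one region and constant on another. We now remove the rank condition. Throughout this section $\lambda$ is the standard normal law on $\mathbb R^p$, so null sets are Lebesgue null sets.

### 7.1. Quasi-analytic predictors

Let $L_k$ be a positive log-convex sequence and $M_k=k!L_k$. For an open set $O$, the Denjoy–Carleman class $\mathcal Q(O)$ consists of the smooth functions that satisfy, on each compact subset, $|\partial^\alpha u|\le C^{|\alpha|+1}M_{|\alpha|}$ for some $C$ and all $\alpha$. These classes are algebras containing the analytic functions, and they are closed under composition and local inversion [Bierstone and Milman (2004)].

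The class is *quasi-analytic* if a member whose derivatives of all orders $\ge0$ vanish at a point is zero on the component of that point. By the Denjoy–Carleman theorem [Rudin (1987), Theorem 19.11], this is equivalent to each of
$$
\sum_k\frac{M_k}{M_{k+1}}=\infty,\qquad\int_1^\infty\log\Big(\sup_k\frac{t^k}{M_k}\Big)\frac{dt}{t^2}=\infty . \tag{11}
$$
The choice $L_k=1$ gives the analytic functions. Quasi-analytic classes have the following property.

**(Z)** If $u$ is a polynomial in members of $\mathcal Q(O)$ and their first derivatives, then on each component of $O$ either $u\equiv0$ or $u\ne0$ almost everywhere.

Indeed, $u$ belongs to the class defined by the shifted sequence $L_{k+1}$, which is quasi-analytic by (11). The gradient of a smooth function vanishes almost everywhere on its zero set. By iteration, all derivatives of $u$ vanish at almost every zero of $u$, and (Z) follows.

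**Theorem 5.** *Let $\mathcal Q$ be quasi-analytic, and let $O\subseteq\mathbb R^p$ be open with null complement. Every subset of $\mathcal Q(O)$ generates a piecewise smooth σ-field.*

*Proof.* By separability of $L_2(\lambda)$, it suffices to consider a sequence $g=(g_1,g_2,\ldots)$. For a finite index set $J$, let $g_J=(g_i)_{i\in J}$.

On a component of $O$, let $r$ be the largest rank attained by any $Dg_J$. By (Z), there is $J$ with $|J|=r$ such that $Dg_J$ has rank $r$ almost everywhere on that component. Near a point of rank $r$, the map formed by $g_J$ and $p-r$ of the coordinates takes a neighborhood $U$ diffeomorphically onto a product of open balls $V\times V'$. By avoiding countably many radii, we may assume that $g_J^{-1}(\partial V)$ is null. Since $r$ is maximal, every $g_i$ is constant in the $V'$ directions. Hence $g=\gamma\circ g_J$ on $U$, where the components of $\gamma$ belong to $\mathcal Q(V)$.

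Countably many such charts $(U_a,J_a,V_a,\gamma_a)$ cover $O$ up to a null set. Put $h_a=g_{J_a}$ and
$$
E_a=\{x\in O:\ h_a(x)\in V_a,\ \ g(x)=\gamma_a(h_a(x)),\ \ \operatorname{rank}Dh_a(x)=|J_a|\}\supseteq U_a .
$$

First, $E_a\in\sigma(g)$ modulo null sets. The first two conditions involve only $g(x)$. By Sard's theorem, the critical values of $h_a$ form a null Borel set. Preimages of null sets under submersions are null. Thus the third condition is almost everywhere equivalent to the statement that $h_a(x)$ is not a critical value.

Next, call a set *regular* if both it and its complement differ from open sets by null sets. Regular sets form a field, and a union of components of a regular open set is regular. Both $O$ and $h_a^{-1}(V_a)$ are regular. By (Z), up to null sets, the second condition selects a union of components of $h_a^{-1}(V_a)$, and the third selects a union of components of $O$. So $E_a$ is regular.

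Choose an open set $W_a$ that differs from $E_a\setminus\bigcup_{b<a}E_b$ by a null set, and on which $h_a$ is a submersion. The $W_a$ are disjoint, since their intersections are open and null. They belong to $\sigma(g)$ and have total measure one. Almost everywhere on $W_a$, each of $g$ and $h_a$ is a function of the other. Therefore $\sigma(g)$ is generated by a statistic of the form (8). ∎

**Corollary 1.** *The family of all σ-fields generated by functions that are analytic on a common open set with null complement is estimable. It includes the σ-fields generated by linear maps, by polynomials, and by finite networks of any architecture whose activations are analytic except at finitely many points.*

*Proof.* Combine Theorems 3 and 5. For networks, use induction over the units. On each component of its domain, the input of a unit is either constant or takes the exceptional values only on a relatively closed null set, which can be removed. ∎

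### 7.2. A criterion for kernels

Let
$$
\kappa(x,x')=\int e^{i\omega^{\mathsf T}(x-x')}s(\omega)\,d\omega,
$$
where $s$ is positive, continuous, even and integrable. Its RKHS $\mathcal H$ consists of the continuous functions in $L_2(\mathbb R^p)$ with $\int|\hat h|^2/s<\infty$ [Wendland (2005), Theorem 10.12]. For $1\le r\le\infty$, let $\mathsf K_r(\kappa)$ be the family of σ-fields generated by at most $r$ members of $\mathcal H$.

A *weight* is a nondecreasing function $w:[0,\infty)\to[0,\infty)$. It is *regular* if it is continuous and concave, and $w(e^y)$ is convex for large $y$.

**Theorem 6.** *If $s(\omega)\le Ce^{-w(|\omega|)}$ for a regular weight with $\int_1^\infty w(t)t^{-2}dt=\infty$, then $\mathsf K_\infty(\kappa)$ is estimable.*

*Proof.* By Theorems 3 and 5, it suffices to place $\mathcal H$ in a quasi-analytic class. Let $v=w/4$. By convexity, $v(t)/\log t$ has a limit, which must be infinite because the integral diverges. Hence $N_k=\sup_{t>0}t^ke^{-v(t)}$ is finite and $e^{-2v(|\omega|)}$ is integrable. By the Cauchy–Schwarz inequality,
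$$
|\partial^\alpha h|\le\|h\|_{\mathcal H}\Big(\int|\omega|^{2|\alpha|}s(\omega)\,d\omega\Big)^{1/2}\le C'\|h\|_{\mathcal H}N_{|\alpha|}.
$$

The function $v$ is the infimum of its supporting lines $a+bt$, for which $a\ge0$ and $b>0$. Maximizing over $t$ first gives $N_k=(k/e)^kL_k$, where $L_k=\sup_{a,b}e^{-a}b^{-k}$ is log-convex. With $M_k=k!L_k$ we have $N_k\le M_k\le e^kN_k$. Thus $\mathcal H\subseteq\mathcal Q(\mathbb R^p)$.

Let $v(e^y)$ be convex for $y\ge\log t_0$, where $t_0\ge1$. For $t>t_0$, let $\beta\ge0$ be a subgradient at $y=\log t$, and put $k=\lfloor\beta\rfloor$. For $u\ge t_0$,
$$
u^ke^{-v(u)}\le u^\beta e^{-v(u)}\le t^\beta e^{-v(t)}\le t^{k+1}e^{-v(t)} .
$$
For $u<t_0$ the left side is at most $t_0^k$. It follows that $N_k\le e^{v(t_0)}t^{k+1}e^{-v(t)}$, and hence
$$
\log\frac{(et)^k}{M_k}\ge v(t)-v(t_0)-\log t .
$$
So the integral in (11) diverges. ∎

The converse holds in a strong form. Let $\mathcal M$ be the set of binary regressions with $X$ uniform on $[0,1]^p$ and
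$$
P(Y=1\mid X)=\psi(h(X)),\qquad h\in\mathcal H,\quad\psi\text{ continuous and strictly increasing}.
$$
The central σ-field is $\sigma(h)$. Consider one number determined by it,
$$
\theta=E\operatorname{var}\big(1_{\{X_1<1/2\}}\mid\mathcal G_{Y|X}\big)\in[0,1/4].
$$
The constant guess $1/8$ has error at most $1/8$. We show that no estimator has a better asymptotic guarantee. The diagonal argument is of the kind used by Sutherland (2026) for conditional independence testing. The additional task here is to keep the limiting reduction in $\mathcal H$.

**Theorem 7.** *If $s(\omega)\ge ce^{-w(|\omega|)}$ for some $c>0$ and a weight with $\int_1^\infty w(t)t^{-2}dt<\infty$, then every estimator $\hat\theta_n$ satisfies*
$$
\sup_{P\in\mathcal M}\ \limsup_{n\to\infty}E_P|\hat\theta_n-\theta|\ge1/8 .
$$
*In particular, no estimator of the central class is consistent on $\mathcal M$.*

*Proof.* A *tent* is a function $a(1-|t-t_0|/b)_+$ with $b>0$ and height $a\in(0,1/2)$. Let $\mathcal T$ consist of the sums of tents with nonoverlapping bases in $[0,1/2]$, where the sum is finite or the heights tend to zero. For $\tau\in\mathcal T$, consider the regression $P(Y=1\mid X)=1/2+\tau(X_1)$.

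*Step 1: these regressions belong to $\mathcal M$.* Put $v(t)=w(pt)+\log(1+t)$. For any $b>0$, every nondegenerate interval supports a continuous probability density $\phi$ with
$$
|\hat\phi(t)|\le Ce^{-v(b|t|)} . \tag{12}
$$
This is the construction of Ingham (1934). With $t_k=\inf\{t\ge1:v(bt)\ge k\}$, we have $\sum_k1/t_k\le\int_1^\infty v(bt)t^{-2}dt<\infty$. Convolve the uniform densities on $[-e/t_k,e/t_k]$ for $k\ge k_0$, with $k_0$ large, and translate. The $k$th factor of the Fourier transform has modulus at most $1/e$ when $|t|\ge t_k$, which gives (12).

Let $I\subset(0,1/2)$ be a nondegenerate closed interval with rational endpoints that contains no tent height of $\tau$. Only finitely many tents are higher than $I$; let $b$ bound their slopes. Take $\phi$ supported in $I$ and satisfying (12), and let $\chi_I$ be its distribution function. Then $\chi_I\circ\tau$ has compact support. Its derivative is a finite sum of terms $\pm b'\phi(\pm b't+a')$ with $0<b'\le b$. Its Fourier transform is therefore $O(e^{-v(|t|)})$.

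The same bound holds for $\zeta=1_{[-1,2]}*\phi_0$, where $\phi_0$ is supported in $[-1,1]$ and satisfies (12) with $b=1$. Note that $\zeta=1$ on $[0,1]$. Since $p\max_i|\omega_i|\ge|\omega|$, the function $h_I(x)=\chi_I(\tau(x_1))\prod_{i\ge2}\zeta(x_i)$ satisfies
$$
|\hat h_I(\omega)|\le Ce^{-w(|\omega|)}\prod_i(1+|\omega_i|)^{-1}.
$$
Hence $h_I\in\mathcal H$.

Choose $c_I>0$ with $\sum_Ic_I(1+\|h_I\|_{\mathcal H})<\infty$, and put $h=\sum_Ic_Ih_I$ and $\chi=\sum_Ic_I\chi_I$. Every open subinterval of $(0,1/2)$ contains an admissible $I$. So $\chi$ is continuous and strictly increasing on $[0,1/2]$. On the cube, $h=\chi(\tau(x_1))$, and we may take $\psi=1/2+\chi^{-1}$.

*Step 2: the diagonal argument.* Let $z$ be the Lebesgue measure of $\{t\in[0,1/2]:\tau(t)=0\}$. Only the atom $\{\tau(X_1)=0\}$ contributes to $\theta$, and $\theta=z/(2z+1)$. Thus $\theta=0$ if $z=0$, and $\theta\ge1/4-\eta$ if $z\ge1/2-\eta$.

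Suppose that the supremum in the theorem equals $c_0<1/8$. We may assume $\hat\theta_n\in[0,1/4]$. Choose $\eta>0$ with $2c_0+3\eta<1/4$, and write $e_n(\tau)=E_\tau\hat\theta_n$. As in Lemma 3, $e_n$ is continuous along weakly convergent sequences. Also $|e_n(\tau)-e_n(\tau')|\le n\|\tau-\tau'\|_\infty$.

Start with $\tau_0=0$ and $n_0=1$. Given a finite sum $\tau_{k-1}$, put $\gamma=\eta2^{-k}$. On each of the finitely many intervals of $(0,1/2)\setminus\operatorname{supp}\tau_{k-1}$, place a tent of height $\gamma^2/(2n_{k-1})$ with that interval as base. Let $u$ be the sum of these tents. For $\tau_{k-1}+u$ we have $\theta=0$. Hence $e_{n_k}(\tau_{k-1}+u)<c_0+\eta$ for some $n_k>n_{k-1}$.

Divide each of these intervals into $N$ equal cells. In each cell, place a tent whose base is the middle fraction $\gamma$ of the cell and whose integral equals that of $u$ over the cell. Their sum $u_N$ is bounded by $\gamma/n_{k-1}$, has support of measure at most $\gamma$, and converges weakly to $u$. For large $N$, the function $\tau_k=\tau_{k-1}+u_N$ therefore satisfies $e_{n_k}(\tau_k)<c_0+\eta$.

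The limit $\tau=\lim_k\tau_k$ belongs to $\mathcal T$ and has $z\ge1/2-\eta$. Moreover, $\|\tau-\tau_k\|_\infty\le\eta/n_k$, so $e_{n_k}(\tau)\le c_0+2\eta$. For every $k$,
$$
E_\tau|\hat\theta_{n_k}-\theta|\ge1/4-c_0-3\eta>c_0,
$$
a contradiction. ∎

**Corollary 2.** *Suppose that $-\log s(\omega)\asymp w(|\omega|)$ as $|\omega|\to\infty$, for a regular weight $w$. For every $1\le r\le\infty$, the family $\mathsf K_r(\kappa)$ is estimable if and only if (3) holds.*

*Proof.* Condition (3) is equivalent to $\int_1^\infty w(t)t^{-2}dt=\infty$. Apply Theorem 6 or Theorem 7 to a constant multiple of $w$. ∎

Theorem 6 with $w(t)=t$ covers the Gaussian kernel. Theorem 7 covers the Laplace kernel and all Matérn kernels. It also covers the infinitely differentiable kernels with $s(\omega)=e^{-|\omega|^\alpha}$, $0<\alpha<1$. If $-\log s(\omega)\asymp|\omega|/(\log|\omega|)^a$ with $a>0$, estimation is possible exactly when $a\le1$.

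## 8. Functional predictors

Let $X$ be a Gaussian process, represented by independent standard normal coordinates $Z_1,Z_2,\ldots$ with joint law $\lambda$. As in Hsing and Ren (2009), a linear index is a variable $Z(\beta)=\sum_i\beta_iZ_i$ with $\beta\in\ell_2$. For a finite-dimensional subspace $V\subset\ell_2$, let $\mathcal G_V=\sigma(Z(\beta):\beta\in V)$.

**Theorem 8.**

1. *The family of all $\mathcal G_V$ is estimable, although it is not contained in any σ-compact family.*
2. *The family generated by the single quadratic indices $Q_\beta=Z_1+Z_2Z(\beta)$, where $\|\beta\|<1$ and $\beta_1=\beta_2=0$, is not estimable.*

*Proof.* *Part 1.* Let $\pi_V$ be the orthogonal projection onto $V$, and let $\mathcal E(\beta)=\exp(Z(\beta)-\|\beta\|^2/2)$. These variables span a dense subspace of $L_2(\lambda)$ [Janson (1997)], and
$$
\langle\mathcal E(\alpha),\mathcal E(\beta)\rangle=e^{\langle\alpha,\beta\rangle},\qquad\Pi_{\mathcal G_V}\mathcal E(\beta)=\mathcal E(\pi_V\beta).
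$$
Thus $\mathcal G_V$ depends continuously on $\pi_V$ in operator norm. If $\pi_{V_k}\to C$ weakly, then $\mathcal G_{V_k}$ is stable with $A\mathcal E(\beta)=\mathcal E(C\beta)$.

Fix $V$ of dimension $r$, and suppose also that $\|\pi_{V_k}-\pi_V\|\le\eta<1$. Each $V_k$ has dimension $r$, so $C$ has rank at most $r$. Further, $0\preceq C\preceq I$ and $\|C-\pi_V\|\le\eta$. Hence $C$ has exactly $r$ nonzero eigenvalues, all in $[1-\eta,1]$. Its range $V'$ satisfies $\|\pi_{V'}-\pi_V\|\le2\eta$, and $\mathcal G^+=\mathcal G_{V'}$. By continuity, $V$ has neighborhoods of arbitrarily small defect. The finite-rank projections form a separable metric space, so the family is almost σ-compact.

If it were contained in a σ-compact family, Baire's theorem would give a compact family containing $\sigma(Z(\beta))$ for all $\beta$ in a nonempty open subset of the unit sphere. That subset contains a sequence converging weakly to a vector of norm strictly between 0 and 1. The corresponding $C$, and hence $A$, is not a projection. This contradicts compactness.

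*Part 2.* Take $F_1=\{|Z_2|>1\}$. The subdensities of $Q_\beta$ on $F_1$ and on its complement are both bounded below on $[0,1]$ by
$$
c=P(1<|Z_2|\le2)\,P(|Z_3|\le1)\,(2\pi)^{-1/2}e^{-9/2}.
$$
Hence $\|f_1-\Pi_{\sigma(Q_\beta)}f_1\|^2\ge c/2$ for all admissible $\beta$.

In any countable cover of the family, some member $\mathsf C$ contains $\sigma(Q_{\beta'})$ for a dense set of $\beta'$ in a ball, by Baire's theorem. Let $\beta$ be its center, and let $\delta>0$ be smaller than its radius. We can then choose $\beta^{(k)}$ such that $\sigma(Q_{\beta^{(k)}})\in\mathsf C$ and
$$
Q_{\beta^{(k)}}-Q_\beta-\delta Z_2Z_k\to0\quad\text{in }L_2(\lambda).
$$
Testing against functions of finitely many coordinates shows that
$$
\exp(iQ_{\beta^{(k)}})\to\exp(iQ_\beta-\delta^2Z_2^2/2)\quad\text{weakly}.
$$
Along a stable subsequence, Lemma 2(1) shows that the modulus of this limit is $\mathcal G^+$-measurable. So $F_1\in\mathcal G^+$, and $\mathsf C$ has defect at least $\sqrt c/2$. By Theorem 2 the family is not estimable. ∎

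Part 1 shows that the word "almost" cannot be deleted from Theorem 2.

## 9. Concluding remarks

At the population level, nonlinear sufficient dimension reduction depends only on σ-fields, and the choice of a dense function space is a matter of convenience. The results above show that, for estimation with an unspecified link, this choice decides whether the target can be recovered. The obstruction is rapid oscillation. An oscillating reduction can imitate, at any fixed sample size, a regression with a much larger central σ-field, and the defect measures how much larger it can be.

Our results concern existence. The estimator of Section 4 involves infinite-dimensional minimizations, and we claim neither computational efficiency nor a rate. We do not expect that the condition on the design can simply be removed. Deciding whether $\sigma(X_1)$ is sufficient is a conditional independence problem, and Sutherland (2026) shows that over all bounded densities no test has both pointwise asymptotic level and pointwise consistency.

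Two questions remain. The necessity part of Theorem 2, and Theorem 8(2), use exhaustiveness outside the model; Theorems 4 and 7 do not. It would be useful to characterize the families that admit an estimator required to behave well only under (2). We also do not know whether Theorem 6 holds for irregular weights.
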